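# Approximating Concurrent Stochastic Games with Arbitrary Combinations of Parity and Mean Payoff Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Games with Boolean combinations of mean payoff objectives are undecidable, even when they are deterministic and turn-based. We show that an arbitrarily small slack on the thresholds removes this obstacle in all finite two-player zero-sum concurrent stochastic games with full observation. Given any Boolean combination of parity, liminf mean payoff and limsup mean payoff objectives, and a rational $\xi>0$, one can compute an algebraic number lying between the values obtained by tightening and by relaxing all thresholds by $\xi$. By the same construction, the value of every mean payoff expression in these games is computable to any precision. The construction combines one parity condition with one scalar mean payoff condition. We make no efficiency claim in general. For deterministic turn-based games and formulas with $k$ atoms, separating automata turn the construction into an algorithm whose running time is $(k/\xi)^{O(k)}$ times a polynomial.

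## 1 Introduction

Conjunctions of a parity and a mean payoff objective were solved by Chatterjee, Henzinger and Jurdziński [CHJ05], and conjunctions of mean payoff objectives by Velner et al. [V+15]. Anand, Fijalkow, Goubault-Larrecq, Leroux and Ohlmann [A+21] showed that some combinations can be treated in a modular way, with separating automata for the atomic objectives as black boxes. Their automaton for the disjunction of parity and mean payoff runs a mean payoff automaton, restarts it from time to time, and at each restart passes a summary to a parity automaton.

How far can such constructions go? Velner [V15] proved that no algorithm solves all Boolean combinations of mean payoff objectives exactly. Simultaneous moves and chance bring further difficulties. Already for one mean payoff objective, optimal strategies need not exist and nearly optimal ones need infinite memory. Moreover, a small error on a probability, repeated infinitely often, can move the value from 1 to 0.

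We show that a restarted scalar mean payoff condition feeding a parity condition is nevertheless enough for *every* combination, up to any positive slack on the thresholds. This holds in all finite zero-sum concurrent stochastic games with full observation, with no recurrence assumption on the arena and no convexity assumption on the objective. We obtain two algorithms.

- For a Boolean combination and a rational $\xi>0$, we compute an algebraic number between the values of its $\xi$-tightening and its $\xi$-relaxation (Corollary 1). There is no additional error on probabilities, and the slack $\xi$ cannot be removed.
- For a computable payoff which is Lipschitz in the set of accumulation points of the average weight, we compute the value to any precision (Corollary 2). This covers all mean payoff expressions, and the asymptotic distance to a non-convex target in the sense of approachability.

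The construction replaces the running average by a point of a finite grid. Eve claims that the coming weights will lie on average in some half-space, and Adam may move the grid point towards any point of that half-space. Checking a claim is a scalar mean payoff problem.

Section 2 gives the definitions. Section 3 solves the scalar problem with the uniform error bounds that we need. Section 4 treats arbitrary combinations, and Section 5 gives the faster algorithm for deterministic turn-based games. Related work is discussed in Subsection 4.4.

## 2 Preliminaries

### 2.1 Games

**Arenas.** An arena consists of a finite set $V$ of vertices, a finite set $C$ of colours, edges $E\subseteq V\times C\times V$, and finite non-empty sets of actions for two players, Eve and Adam. For each vertex and each pair of actions, it specifies a rational probability distribution on the outgoing edges.

A play starts from a given vertex $v_0$. In each round the players choose actions simultaneously, an edge is drawn and followed, and both players observe the actions and the edge. The arena is *deterministic turn-based* if each vertex belongs to one player, who simply picks the edge.

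**Strategies and values.** A strategy maps histories to distributions on actions. We shall describe strategies with a private randomised memory, which by Kuhn's theorem gives no additional power. For a bounded Borel payoff $P$, which Eve maximises, the value
$$\operatorname{val}(P)=\sup_{\text{Eve}}\inf_{\text{Adam}}\mathbb E[P]=\inf_{\text{Adam}}\sup_{\text{Eve}}\mathbb E[P]$$
exists [M98, MS98]. The value of an objective is the value of its indicator function.

### 2.2 Objectives

**Averages.** Each colour $c$ has a rational weight $w(c)\in[-1,1]^d$, where $d\ge1$. We use the norm $|a|=\|a\|_2/(2\sqrt d)$, for which this cube has diameter 1, and write $\operatorname{dist}_H$ for the induced Hausdorff distance. For a play $\pi$ with colours $c_1c_2\dots$, let $\operatorname{Lim}(\pi)$ be the set of accumulation points of $\frac1t\sum_{i\le t}w(c_i)$. It is compact and non-empty. Let $\operatorname{Inf}(\pi)$ be the set of colours occurring infinitely often.

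**Combinations.** A *mean payoff atom* has the form
$$\min_{a\in\operatorname{Lim}(\pi)}\pm a_i\ \rhd\ \nu\qquad\text{or}\qquad\max_{a\in\operatorname{Lim}(\pi)}\pm a_i\ \rhd\ \nu,$$
where the threshold $\nu$ is rational and $\rhd$ is $\ge$ or $>$. These are the liminf and limsup mean payoff objectives. A *Büchi atom* states that $\operatorname{Inf}(\pi)$ meets a given set of colours, and a *co-Büchi atom* states that it does not.

A *combination* $\Omega$ is a formula built from atoms with $\wedge$ and $\vee$. Combinations are closed under negation and include parity objectives. We write $\Omega[\xi]$ for $\Omega$ with every threshold raised by $\xi$. Thus $\Omega[\xi]\subseteq\Omega\subseteq\Omega[-\xi]$ for $\xi\ge0$.

A *mean payoff expression* [C+10] is a real-valued payoff built from the left-hand sides of mean payoff atoms using $\min$, $\max$, sum and negation.

### Existing tools

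A set or function is *semialgebraic* if it is first-order definable in $(\mathbb R,+,\times,<)$.

**Theorem 1** (see [BCR98, vdD98]).

1. *A real number defined by a first-order formula with rational coefficients is algebraic, and can be computed from the formula.*
2. *Let $z(\lambda,g)$ be a real-valued semialgebraic function, with $\lambda\in(0,1]$. There is $m$ such that for every $g$, the interval $(0,1]$ splits into at most $m$ intervals on which $z(\cdot,g)$ is monotone.*
3. *If $\omega:(0,1]\to[0,1]$ is semialgebraic and tends to $0$ at $0$, then $\omega(\lambda)=O(\lambda^{\alpha})$ for some $\alpha>0$.*

In a parity game, Eve wins if the largest priority seen infinitely often is even.

**Theorem 2** ([EJ91, W02]). *Deterministic turn-based parity games with finitely many priorities are determined on arenas of any cardinality. Eve's winning region is the nested fixed point of her controllable predecessor operator. There is one variable per priority, the largest outermost, bound by a greatest fixed point for even priorities and by a least fixed point for odd ones.*

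We also use latest appearance records [GH82].

**Lemma 1.** *For a finite set $\Gamma$, one can construct a complete deterministic automaton reading subsets of $\Gamma$, with $(|\Gamma|+1)!$ states, each labelled by a subset of $\Gamma$, with the following property. If $\Gamma_\infty$ is the set of elements occurring in infinitely many letters, then the labels along the run are eventually contained in $\Gamma_\infty$ and are infinitely often equal to it.*

*Proof.* A state is an ordering of $\Gamma$ with a marked prefix, which is its label. On reading $Y$, mark the shortest prefix containing $Y$ and move $Y$ to the front, keeping the order otherwise. Eventually $\Gamma_\infty$ forms a prefix containing all letters read. If it is non-empty, its last element stays last until it is read, and the label is then $\Gamma_\infty$. ∎

## 3 Mean payoff with exits

An *arena with exits* has vertex set $U\uplus S$, and a play ends when it reaches an exit $s\in S$. Each edge carries a rational *charge* in $[-1,1]$.

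Fix a rational $\eta\in(0,1]$. Given a real *credit* $N\ge1$, we say that *Eve defaults* if some prefix of the play, of length $k$, has total charge below $-\eta k-N$. *Adam defaults* if some prefix of length $k$ has total charge above $\eta k+N$. For $g\in[0,1]^S$ we define two payoffs.

- $P^{\rm E}_{g,N}$ is $0$ if Eve defaults. Otherwise it is $g(s)$ if the play ends in $s$, and $1$ if the play is infinite.
- $P^{\rm A}_{g,N}$ is $1$ if Adam defaults. Otherwise it is $g(s)$ if the play ends in $s$, and $0$ if the play is infinite.

**Theorem 3.** *Given an arena with exits and $\eta$, one can compute a first-order formula defining a map $\Phi:[0,1]^S\to[0,1]^U$ with the following property. There are $B,\alpha>0$ such that for all $g\in[0,1]^S$, $N\ge1$ and initial vertices $u\in U$,*

- *Eve has a strategy ensuring $\mathbb E[P^{\rm E}_{g,N}]\ge\Phi(g)(u)-BN^{-\alpha}$;*
- *Adam has a strategy ensuring $\mathbb E[P^{\rm A}_{g,N}]\le\Phi(g)(u)+BN^{-\alpha}$.*

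It is essential that $B$ and $\alpha$ do not depend on $g$. The proof adapts the variable discounting of Mertens and Neyman [MN81], and uses semialgebraicity as Bewley and Kohlberg did [BK76]. We apply these ideas to a Shapley operator clipped to $[0,1]$. Clipped fixed points also appear in recent algorithms for deterministic games [LXF26].

*Proof.* **The map $\Phi$.** Let $\kappa=\eta/7$. For $\lambda\in(0,1]$, consider the equations $z(s)=g(s)$ for $s\in S$ and
$$z(u)=\operatorname{clip}\Big(\operatorname{Val}\ \mathbb E\big[\lambda h+(1-\kappa\lambda)z(u')+\kappa\lambda/2\big]\Big)\qquad(u\in U).\tag{1}$$
Here $h$ and $u'$ are the charge and target of the edge drawn from $u$. The operator $\operatorname{Val}$ takes the value of the matrix game indexed by the two actions, and $\operatorname{clip}(r)=\max(0,\min(1,r))$.

The right-hand side is a $(1-\kappa\lambda)$-contraction for the supremum norm. Hence there is a unique solution $z_{\lambda,g}$. It is continuous in $\lambda$, 1-Lipschitz in $g$, and semialgebraic in $(\lambda,g)$. By Theorem 1(2), the limit
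$$\Phi(g)(u)=\lim_{\lambda\to0}z_{\lambda,g}(u)$$
exists. This definition is an explicit first-order formula.

Let $\omega(\lambda)$ be the supremum of $|z_{\mu,g}(u)-\Phi(g)(u)|$ over all $g$, $u$ and $\mu\le\lambda$. Pointwise convergence of 1-Lipschitz maps on a compact set is uniform, so $\omega$ tends to $0$ at $0$. It is also semialgebraic.

Let $\operatorname{Var}_g(\lambda)$ be the sum over $u\in U$ of the total variation of $\mu\mapsto z_{\mu,g}(u)$ on $(0,\lambda]$. By Theorem 1(2) and (3), there are constants $m$, $B_1$ and $\alpha_1\in(0,1]$, independent of $g$, such that
$$\operatorname{Var}_g(\lambda)\le2m|U|\,\omega(\lambda)\le B_1\lambda^{\alpha_1}.\tag{2}$$

Exchanging the players, negating the charges and replacing $g$ by $1-g$ turns the solution $z$ of (1) into $1-z$. It therefore suffices to treat Eve.

**Eve's strategy.** Fix $g$ and drop it from the notation. The function
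$$\psi(\lambda)=\frac2\kappa\big(\operatorname{Var}(\lambda)+\lambda\big)$$
is continuous, strictly increasing, and tends to $0$ at $0$.

Eve starts with $\lambda_0=N^{-1/2}$. At the vertex $u_k$ reached after $k$ rounds, she plays optimally in the matrix game of (1) for $\lambda_k$. After observing the charge $h_{k+1}$, she defines $\lambda_{k+1}$ by
$$\psi(\lambda_{k+1})=\min\big\{\psi(\lambda_0),\ \psi(\lambda_k)-\lambda_k(h_{k+1}+3\kappa)\big\}.$$
This changes $\psi$ by at most $2\lambda_k<\psi(\lambda_k)$, so $\lambda_{k+1}\in(0,\lambda_0]$ is well defined. By the definition of $\psi$,
$$|\lambda_{k+1}-\lambda_k|\le\kappa\lambda_k,\qquad\|z_{\lambda_{k+1}}-z_{\lambda_k}\|_\infty\le\kappa\lambda_k.\tag{3}$$

**A submartingale.** Fix a strategy of Adam. Let $\tau\le\infty$ be the first $k$ such that $u_k\in S$ or $z_{\lambda_k}(u_k)=0$. Let $Y_k=z_{\lambda_k}(u_k)-\psi(\lambda_k)$, stopped at $\tau$. We write $\mathbb E_k$ for expectation given the first $k$ rounds.

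For $k<\tau$ we have $z_{\lambda_k}(u_k)>0$, so the value of the matrix game is at least $z_{\lambda_k}(u_k)$. Thus
$$\mathbb E_k\big[z_{\lambda_k}(u_{k+1})+\lambda_kh_{k+1}\big]\ge z_{\lambda_k}(u_k)-\kappa\lambda_k.$$
Combining this with (3) and with $\psi(\lambda_k)-\psi(\lambda_{k+1})\ge\lambda_k(h_{k+1}+3\kappa)$ gives
$$\mathbb E_k[Y_{k+1}-Y_k]\ge\kappa\lambda_k.$$
Since $-\psi(1)\le Y_k\le1$, the process converges almost surely to some $Y_\infty$, and
$$\mathbb E[Y_\infty]\ge Y_0,\qquad\mathbb E\Big[\sum_{k<\tau}\lambda_k\Big]\le\frac{1+\psi(1)}{\kappa}.$$

Let $Z$ be the number of $k<\tau$ with $\lambda_{k+1}=\lambda_0$. For each of them $\lambda_k\ge\lambda_0/2$, by (3). Markov's inequality yields
$$\Pr(Z>N)\le\frac{2(1+\psi(1))}{\kappa\sqrt N}.\tag{4}$$

**The total charge.** Let $\sigma(\lambda)=\int_\lambda^{\lambda_0}d\psi(\mu)/\mu$, which is non-negative. If $\lambda_{k+1}<\lambda_0$, then for some $\mu$ between $\lambda_k$ and $\lambda_{k+1}$,
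$$\sigma(\lambda_{k+1})-\sigma(\lambda_k)=\frac{\lambda_k}{\mu}(h_{k+1}+3\kappa)\le h_{k+1}+7\kappa,$$
because $|\lambda_k/\mu-1|\le2\kappa$ and $|h_{k+1}+3\kappa|\le2$. If $\lambda_{k+1}=\lambda_0$, the increment is at most $0\le h_{k+1}+1$. Summing, we obtain
$$h_1+\dots+h_k\ge-\eta k-Z\qquad\text{for all finite }k\le\tau.$$

So if $Z\le N$, Eve does not default up to time $\tau$. In that case $P^{\rm E}_{g,N}\ge Y_\infty$. Indeed, the payoff is $1$ if $\tau=\infty$, it is $g(u_\tau)$ if $u_\tau\in S$, and in the remaining case $Y_\infty\le0$. Therefore
$$\mathbb E[P^{\rm E}_{g,N}]\ge Y_0-\Pr(Z>N)\ge\Phi(g)(u)-\operatorname{Var}(\lambda_0)-\psi(\lambda_0)-\Pr(Z>N).$$
By (2) and (4), the error is $O(N^{-\alpha_1/2})$, uniformly in $g$. ∎

## 4 Combinations of parity and mean payoff

Fix an arena $\mathcal G$ and a precision $\varepsilon$ such that $1/\varepsilon$ is a positive integer. Let
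$$\beta=\varepsilon^2/64,\qquad\gamma=\beta^2,\qquad\eta=\beta^4,\qquad X=(\eta\mathbb Z)^d\cap[-1,1]^d.$$
For $a$ in the cube, $[a]$ denotes a nearest point of $X$, with ties broken in a fixed way. We have $|[a]-a|\le\eta$.

A *table* is a function $f:2^X\times2^C\to[0,1]\cap\mathbb Q$. For a play $\pi$, let $f^-(\pi)$ and $f^+(\pi)$ be the minimum and the maximum of the non-empty set
$$\{f(K,\operatorname{Inf}(\pi)):\emptyset\ne K\subseteq X,\ \operatorname{dist}_H(K,\operatorname{Lim}(\pi))\le\varepsilon\}.$$

**Theorem 4.** *Given $\mathcal G$, $v_0$, $\varepsilon$ and a table $f$, one can compute an algebraic number $r^*$ such that*
$$\operatorname{val}(f^-)\le r^*\le\operatorname{val}(f^+).$$

The proof occupies the next three subsections.

### 4.1 Tracking the average with claims and reports

For points $x,y,a$ of the cube, let
$$h_{x,y}(a)=|a-x|^2-|a-y|^2\in[-1,1].$$
This function is affine in $a$ and 2-Lipschitz in each argument. Expanding the square gives, for $\theta\in[0,1]$,
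$$|y+\theta(a-y)-x|^2=(1-\theta)|y-x|^2+\theta\,h_{x,y}(a)+\theta^2|a-y|^2.\tag{5}$$

**The arena of a phase.** Let $Q$ be the set of states of the automaton of Lemma 1 for $\Gamma=X\uplus C$. We define an arena with exits $\mathcal H$ by
$$S=V\times X\times Q,\qquad U=S\times(X\cup\{\bot,\top\})\times2^C.$$
In a vertex $(v,x,q,y,J)$, the *tracker* $x$ estimates the average so far, $y$ is Eve's *claim*, and $J$ collects colours. A claim $y\in X$ says that the coming weights will have an average at least as close to $y$ as to $x$. The claim $\bot$ is one that she cannot keep, and $\top$ marks a withdrawn claim.

A *report* is a point $a\in X$. It is *legal* if $y=\top$, or if $y\in X$ and $h_{x,y}(a)\ge-\beta$. No report is legal when $y=\bot$.

In each round, Eve chooses an action of $\mathcal G$ and decides whether to withdraw. Simultaneously, Adam chooses either an action of $\mathcal G$ or a legal report.

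- If he chooses an action, an edge $(v,c,v')$ is drawn as in $\mathcal G$. The charge is $h_{x,y}(w(c))$ if $y\in X$, it is $-1$ if $y=\bot$, and it is $1$ if $y=\top$. The next vertex is $(v',x,q,y',J\cup\{c\})$, where $y'=\top$ if Eve withdraws and $y'=y$ otherwise.
- If he reports $a$, Eve's choice is discarded, no edge of $\mathcal G$ is played, and the charge is $0$. The play exits at $(v,x',q')$, where $x'=[x+\gamma(a-x)]$ and $q'$ is reached from $q$ by reading $\{x'\}\cup J$.

**Sequences of phases.** Let $s_0=(v_0,0,q_0)$, with $q_0$ the initial state. Phase $j$ begins with Eve choosing a claim $y\in X\cup\{\bot\}$. It is then played in $\mathcal H$ from $(s_j,y,\emptyset)$, and its exit is $s_{j+1}$. We write $x_j$ for the tracker of $s_j$. The edges of $\mathcal G$ played in successive phases form a path $\pi$.

We use a clock which starts at an integer $t_0\ge1/\eta$ and advances with each edge of $\mathcal G$. Let $A_t$ be the sum of the weights seen up to time $t$, divided by $t$. Then $A_{t_0}=0=x_0$, and if $\pi$ is infinite, the accumulation points of $A_t$ form $\operatorname{Lim}(\pi)$.

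Let $t_j$ be the time at which phase $j$ begins. *Defaults in phase $j$ refer to the credit $\eta t_j$.* Put
$$M=\beta^{-3}+1,\qquad T_j=t_0(1+\gamma)^{\lfloor j/M\rfloor}.$$
Phase $j$ is *accurate* if it ends, $t_{j+1}\ge T_{j+1}$, and $|A_t-x_j|\le\varepsilon$ for all $t\in[t_j,t_{j+1}]$.

When playing in $\mathcal G$, each player will simulate the opponent's additional moves using one of the following rules.

> **Report rule, simulated by Eve.** In phase $j$, Adam reports after exactly $\lceil\gamma t_j/(1-\gamma)\rceil$ edges. He reports $[\bar a]$, where $\bar a$ is the average weight of these edges.

> **Claim rule, simulated by Adam.** In phase $j$, Eve claims $\bot$ if $|A_{t_j}-x_j|\le\varepsilon/2$, and $[A_{t_j}]$ otherwise. She withdraws in round number $\lceil\beta t_j\rceil$ of the phase.

In the next two proofs we consider one phase, starting at time $t$, with $\ell$ edges of average weight $\bar a$. We write $A,x$ for the average and tracker at its start, and $A',x'$ for those at its end. With $\theta=\ell/(t+\ell)$ we have $A'=A+\theta(\bar a-A)$, and the average stays within distance $\theta$ of $A$ during the phase. If $\ell=0$, the point $\bar a$ is arbitrary.

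**Lemma 2.** *If Adam follows the report rule and Eve does not default in phases $0,\dots,j$, then his reports in these phases are legal and these phases are accurate.*

*Proof.* We have $\ell\ge\gamma t$ and $\gamma\le\theta\le\gamma+1/t\le\gamma+\eta$. The first inequality gives the required growth of the clock.

If Eve has withdrawn, every report is legal. Otherwise, as she has not defaulted, the average charge is at least $-\eta-\eta/\gamma>-1$. So her claim is some $y\in X$, and the average charge is $h_{x,y}(\bar a)$. Hence
$$h_{x,y}([\bar a])\ge-3\eta-\eta/\gamma\ge-\beta,$$
and the report is legal.

Comparing the updates of the average and the tracker gives
$$|A'-x'|\le(1-\gamma)|A-x|+3\eta.$$
By induction, the distance is at most $3\eta/\gamma=3\beta^2$ at the start of each phase. During a phase it is at most $3\beta^2+\theta\le\varepsilon$. ∎

**Lemma 3.** *If Eve follows the claim rule and Adam does not default in phases $0,\dots,j$, then these phases are accurate.*

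*Proof.* All edges after the first $\lceil\beta t\rceil$ have charge $1$. So the first $k$ edges of the phase have total charge at least $k-2\lceil\beta t\rceil$. This is at most $\eta k+\eta t$, and $1\le\eta t$, whence
$$k\le\frac{(2\beta+3\eta)t}{1-\eta}\le3\beta t.$$
The phase therefore ends, and $\theta\le3\beta$. If the withdrawal took effect, then $\ell\ge\beta t$ and $\theta\ge\beta/2$.

Call the phase *near* if the claim is $\bot$, and *far* otherwise. A near phase can end only after the withdrawal, so it multiplies the time by at least $1+\beta$. At its end,
$$|A'-x'|\le\varepsilon/2+3\beta+\gamma+\eta\le\varepsilon/2+4\beta.$$

Consider a far phase, with claim $y=[A]$. Let $D=|A-x|^2$, so that $D>\varepsilon^2/4=16\beta$. We show that
$$|A'-x'|^2\le D-\beta^3.\tag{6}$$
Both before and after withdrawal, an edge of colour $c$ has charge at least $h_{x,y}(w(c))$. Thus $\ell\,h_{x,y}(\bar a)\le\eta(\ell+t)$, that is, $\theta\,h_{x,y}(\bar a)\le\eta$. Since $|y-A|\le\eta$, identity (5) gives
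$$|A'-x|^2\le(1-\theta)D+3\eta+\theta^2\le D-13\beta\theta+3\eta.\tag{7}$$
There are two cases.

- *The withdrawal took effect.* Then $\theta\ge\beta/2$. Any report moves the tracker by at most $\gamma+\eta$, so
$$|A'-x'|^2\le D-\tfrac{13}{2}\beta^2+2\gamma+5\eta\le D-\beta^3.$$
- *It did not.* Then the report $a$ satisfies $h_{x,y}(a)\ge-\beta$. As $|A'-y|\le4\beta$, we get $h_{A',x}(a)=-h_{x,A'}(a)\le9\beta$. Apply (5) to the motion of $x$ towards $a$, use $|A'-x|^2\le D+3\eta$ from (7), and add $2\eta$ for rounding:
$$|A'-x'|^2\le(1-\gamma)D+9\beta\gamma+\gamma^2+5\eta\le D-7\beta^3+6\beta^4\le D-\beta^3.$$

This proves (6). By induction, the distance is at most $\varepsilon/2+4\beta$ at the start of every phase, and at most $\varepsilon/2+7\beta\le\varepsilon$ throughout.

Squared distances lie in $[0,1]$, so by (6) any $M$ consecutive phases include a near one. This gives the required growth of the clock. ∎

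### 4.2 A parity game over the reals

Apply Theorem 3 to $\mathcal H$ and $\eta$, obtaining $\Phi$, $B$ and $\alpha$. For $g\in[0,1]^S$ and $s\in S$, let
$$\Psi(g)(s)=\max_{y\in X\cup\{\bot\}}\Phi(g)(s,y,\emptyset).$$

Number the subsets of $X\uplus C$ injectively, so that numbers increase with inclusion. If the automaton state in $s$ has label $H$, let $\operatorname{rk}(s)$ be the number of $H$, and let $\varphi(s)=f(H\cap X,H\cap C)$.

The *bidding game* is a variant of Martin's auxiliary game [M98]. Its positions are the pairs $(s,r)\in S\times[0,1]$. From $(s,r)$:

1. Eve makes a *bid* $g\in[0,1]^S$ with $\Psi(g)(s)\ge r$. She loses if no such bid exists.
2. Adam chooses $s'\in S$, and the game moves to $(s',g(s'))$.

Entering $(s,r)$ has priority
$$\operatorname{pr}(s,r)=\begin{cases}2\operatorname{rk}(s)&\text{if }r\le\varphi(s),\\2\operatorname{rk}(s)+1&\text{otherwise.}\end{cases}$$
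Eve wins from every position $(s,0)$ by always bidding $g=0$. We define
$$r^*=\sup\{r:\text{Eve wins from }(s_0,r)\}.$$

**Lemma 4.** *The number $r^*$ is algebraic and computable.*

*Proof.* By Theorem 2, Eve's winning region is a nested fixed point of the operator
$$(W_p)_p\ \longmapsto\ \Big\{(s,r):\exists g,\ \Psi(g)(s)\ge r\ \text{ and }\ \forall s',\ (s',g(s'))\in W_{\operatorname{pr}(s',g(s'))}\Big\}.$$
Every value of this operator is downward closed in $r$. A downward closed set is given by one interval $[0,b]$ or $[0,b)$ for each $s$, hence by $|S|$ reals and $|S|$ bits. In this encoding, the operator is first-order definable on downward closed arguments.

If all values of a map are downward closed, so are all its fixed points. Its least and greatest fixed points can therefore be defined by quantifying only over downward closed sets. Induction on the nesting yields a first-order formula for the winning region, and hence for $r^*$. We conclude by Theorem 1(1). ∎

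**Lemma 5.** *Consider an infinite sequence of accurate phases, with exits $s_1,s_2,\dots$ and underlying play $\pi$. Let $(s_j,r_j)_{j\ge0}$ be a play of the bidding game in which $r_j$ converges to $r_\infty$. If Eve wins it, then $r_\infty\le f^+(\pi)$. If Adam wins it, then $r_\infty\ge f^-(\pi)$.*

*Proof.* Let $K$ be the set of trackers occurring infinitely often. By accuracy, $t_j\to\infty$ and $\operatorname{dist}_H(K,\operatorname{Lim}(\pi))\le\varepsilon$. So $b=f(K,\operatorname{Inf}(\pi))$ lies between $f^-(\pi)$ and $f^+(\pi)$.

By Lemma 1, the largest rank occurring infinitely often is that of $K\cup\operatorname{Inf}(\pi)$, and exits of this rank satisfy $\varphi(s_j)=b$. If Eve wins, then $r_j\le b$ at infinitely many of these exits. If Adam wins, then $r_j>b$ at infinitely many of them. The claims follow by passing to the limit. ∎

### 4.3 Transferring strategies

We now prove Theorem 4. Let $\delta_j=B(\eta T_j)^{-\alpha}$. If all earlier phases were accurate, then $t_j\ge T_j$, so $\delta_j$ bounds the error of Theorem 3 in phase $j$ for every $g$. The series $\sum_j\delta_j$ converges, and its sum tends to $0$ as $t_0\to\infty$.

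Fix $\delta>0$ and choose $t_0$ with $\sum_j\delta_j\le\delta$. The number $r^*$ does not depend on this choice.

**Eve ensures $\mathbb E[f^+]\ge r^*-2\delta$.** She takes a winning strategy in the bidding game from $(s_0,r_0)$, for some $r_0\ge r^*-\delta$. She plays in $\mathcal G$ while simulating a sequence of phases. Adam's actions are those he actually plays, and his reports follow the report rule.

At position $(s_j,r_j)$, her bidding strategy gives a bid $g_j$. She chooses a claim attaining the maximum in $\Psi(g_j)(s_j)$, and follows the strategy of Theorem 3 for $g_j$ and credit $\eta t_j$.

- If she defaults, she abandons the simulation and plays arbitrarily. We set $r_i=0$ for all $i>j$.
- Otherwise, by Lemma 2, the phase ends in some exit $s_{j+1}$. She treats this as Adam's answer to her bid, so $r_{j+1}=g_j(s_{j+1})$.

Fix a strategy of Adam. Conditionally on the earlier phases, it induces, together with the report rule, a strategy in $\mathcal H$. The number $r_{j+1}$ is exactly the payoff $P^{\rm E}_{g_j,\eta t_j}$ of the phase. Hence
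$$\mathbb E[r_{j+1}\mid\text{earlier phases}]\ge r_j-\delta_j,$$
and this also holds once the simulation is abandoned.

Thus $r_j+\sum_{i<j}\delta_i$ is a bounded submartingale. So $r_j$ converges almost surely to some $r_\infty$ with $\mathbb E[r_\infty]\ge r_0-\delta$. If the simulation is abandoned, then $r_\infty=0\le f^+(\pi)$. Otherwise $r_\infty\le f^+(\pi)$ by Lemmas 2 and 5.

**Adam ensures $\mathbb E[f^-]\le r^*+4\delta$.** This is trivial if $r^*=1$. Otherwise, by determinacy, he has a winning strategy in the bidding game from $(s_0,r_0)$, for some $r_0\in(r^*,r^*+\delta]$.

Suppose that a history consistent with this strategy has reached $(s_j,r_j)$. For each $s\in S$, let
$$R_j(s)=\{g(s):g\text{ is an allowed bid to which his strategy answers }s\}.$$
This set does not contain $0$, because Eve wins from $(s,0)$. With the convention $\inf\emptyset=1$, define
$$g_j(s)=\max\{0,\ \inf R_j(s)-\delta_j\}.$$
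Then $g_j(s)\notin R_j(s)$ for every $s$. His strategy answers every allowed bid, so $g_j$ is not allowed. In other words,
$$\Phi(g_j)(s_j,y,\emptyset)<r_j\qquad\text{for every }y\in X\cup\{\bot\}.$$

He simulates phase $j$ using the claim rule and Eve's actual actions, and follows the strategy of Theorem 3 for $g_j$ and credit $\eta t_j$. When this strategy selects a report, he moves on to the next phase before acting in $\mathcal G$. By Lemma 3 the clock cannot stall forever, so he always produces an action.

- If he defaults, or if the phase ends in an exit $s$ with $R_j(s)=\emptyset$, he abandons the simulation and plays arbitrarily. We set $r_i=1$ for all $i>j$.
- Otherwise the phase ends in some $s_{j+1}$, and he picks $r_{j+1}\in R_j(s_{j+1})$ with $r_{j+1}\le g_j(s_{j+1})+2\delta_j$. He extends the history of the bidding game by a bid witnessing this membership, followed by his answer $s_{j+1}$.

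There are only countably many finite simulated histories, so these choices raise no question of measurability. In both cases $r_{j+1}\le P^{\rm A}_{g_j,\eta t_j}+2\delta_j$. Against any strategy of Eve we therefore have
$$\mathbb E[r_{j+1}\mid\text{earlier phases}]\le r_j+3\delta_j.$$

So $r_j$ converges almost surely to some $r_\infty$ with $\mathbb E[r_\infty]\le r_0+3\delta$. If the simulation is abandoned, then $r_\infty=1\ge f^-(\pi)$. Otherwise $r_\infty\ge f^-(\pi)$ by Lemmas 3 and 5.

As $\delta$ is arbitrary, $\operatorname{val}(f^-)\le r^*\le\operatorname{val}(f^+)$. Together with Lemma 4, this proves Theorem 4. ∎

### 4.4 Solving combinations of parity and mean payoff games

In concurrent stochastic games, values can be computed for a parity objective [dAM04] and approximated for one expected mean payoff [CMH08]. See [Ap26] for recent progress on running times. For several mean payoffs, Chatterjee and Doyen [CD16] treat conjunctions in turn-based stochastic games. Velner [V14] treats mean payoff expressions in deterministic games where one player is restricted to finite memory, which changes the value. Blackwell's approachability [B56] has been extended to stochastic games with a recurrent state [SS93], and studied for convex targets in generalised quitting games [FLP16]. We know of no earlier algorithm for arbitrary combinations in concurrent stochastic games.

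Two further ingredients of our proof have clear ancestors. Lemma 3 uses the geometric idea of Blackwell's strategy and of the extremal shift of Krasovskii and Subbotin [KS88]. Nested fixed points over the reals, and games describing them, appear in [dAM04, KZ15, B+19].

**Corollary 1.** *Given a finite concurrent stochastic arena, an initial vertex, a combination $\Omega$ and a rational $\xi>0$, one can compute an algebraic number $r^*$ such that*
$$\operatorname{val}(\Omega[\xi])\le r^*\le\operatorname{val}(\Omega[-\xi]).$$

*Proof.* Take $\varepsilon\le\xi/(2d)$. For $K\neq\emptyset$, let $f(K,I)$ be the truth value of $\Omega$ with $K$ and $I$ in place of $\operatorname{Lim}$ and $\operatorname{Inf}$. Set $f(\emptyset,I)=0$.

On two sets at Hausdorff distance at most $\varepsilon$, the minima of any coordinate differ by at most $\xi$, and so do the maxima. As the formula is positive,
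$$\mathbf 1_{\Omega[\xi]}\le f^-\le f^+\le\mathbf 1_{\Omega[-\xi]}.$$
We conclude by Theorem 4. ∎

In particular, one can distinguish $\operatorname{val}(\Omega[\xi])=1$ from $\operatorname{val}(\Omega[-\xi])<1$. The slack is necessary. In deterministic turn-based games, $\operatorname{val}(\Omega)$ is $0$ or $1$ and it is undecidable which [V15], so it cannot be approximated with error below $1/2$.

**Corollary 2.** *Let $F(K,I)$ be a real-valued function which is $L$-Lipschitz in the non-empty compact set $K$ for every $I\subseteq C$. Suppose that we are given $L$ and an algorithm evaluating $F$ to any precision when $K$ is a finite set of rational points. Then, in any finite concurrent stochastic arena, the value of the payoff $F(\operatorname{Lim}(\pi),\operatorname{Inf}(\pi))$ is computable to any precision.*

*Proof.* Choose a rational-valued $f$ within $\varepsilon$ of $F$ on the non-empty subsets of $X$. After an affine rescaling, Theorem 4 applies to $f$. Both $f^-$ and $f^+$ are within $(L+1)\varepsilon$ of the payoff, so $r^*$ is within $(L+1)\varepsilon$ of its value. ∎

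This applies to every mean payoff expression, also when the expression depends on which of several parity objectives hold. It also applies to $\limsup_t\operatorname{dist}(A_t,Z)$ for any non-empty finite union $Z$ of rational polytopes. Thus the least expected asymptotic distance to $Z$ that a player can enforce is computable to any precision.

## 5 Deterministic turn-based games using separating automata

An *$(n,\Omega)$-separating automaton* is a deterministic safety automaton with two properties. It accepts only words of $\Omega$. It also accepts every infinite path of every graph with at most $n$ vertices whose infinite paths all satisfy $\Omega$.

We use the same two black boxes as [A+21]. For non-negative mean payoff with integer weights in $[-W,W]$, there is a separating automaton of size $O(nW)$ [FGO18]. For parity with priorities up to $2k+2$, there is one of size $O(n^22^k)$ [C+19]. The latter reduces parity games to safety games, and so solves them in time polynomial in their size and $2^k$.

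**Theorem 5.** *Given a deterministic turn-based arena, an initial vertex, a combination $\Omega$ with $k$ distinct atoms and a rational $\xi\in(0,1/2]$, one can output a true statement among "Eve wins $\Omega[-\xi]$" and "Eve does not win $\Omega[\xi]$". The running time is $(k/\xi)^{O(k)}$ times a fixed polynomial in the input size.*

*Proof.* We may assume $d\le k$. Take $\varepsilon=1/\lceil4d/\xi\rceil$ and round all weights to $X$. The rounding error and a tracking error of $\varepsilon$ together amount to at most $\xi$ in each coordinate.

**The game.** Join the phases of Subsection 4.1 into one turn-based game $\mathcal G^*$. At each exit Eve chooses a new claim. In each round, Adam first decides whether to report. If he does not, the owner of the vertex picks an edge, and then Eve decides whether to withdraw. Auxiliary moves have charge $0$. Lemmas 2 and 3 concern individual paths and still apply.

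We record only one event per atom. For a liminf atom, the event is that the tracker violates its inequality. For a limsup atom, it is that the tracker satisfies it. For a Büchi or co-Büchi atom, it is that the phase meets the given set of colours, and only this information is stored in $J$. The events occurring infinitely often determine the table of Corollary 1.

Apply Lemma 1 to these $k$ events. A report leading to label $H$ has priority $2|H|+2$ if the table is $1$ on $H$, and $2|H|+1$ otherwise. All other moves have priority $0$. The number $n$ of vertices of $\mathcal G^*$ is at most $(k/\xi)^{O(k)}$ times the size of the arena. Multiplied by $W=4d/\eta^2$, the charges are integers in $[-W,W]$.

**Correctness.** Give a report of priority $p$ the weight $(-1)^p(nW+1)^p$, and every other move its scaled charge. The sign of a simple cycle containing a report is then determined by its largest priority. By positional determinacy of mean payoff games [EM79], one of the following holds.

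- Eve has a positional strategy under which all reachable cycles without reports have non-negative charge, and all plays with infinitely many reports satisfy the parity condition.
- Adam has a positional strategy under which all reachable cycles without reports have negative charge, and all plays with infinitely many reports violate the parity condition.

If $\eta t_0\ge n$, the player using such a strategy never defaults. In the first case, Eve wins $\Omega[-\xi]$ by simulating the report rule and using Lemma 2. In the second, Adam prevents $\Omega[\xi]$ by simulating the claim rule and using Lemma 3.

**The algorithm.** Run the mean payoff separating automaton for $(n,W)$ on the scaled charges, restarting it at every report. Declare Eve losing if it rejects. The product with $\mathcal G^*$ is a parity game.

In the first case, the graph of Eve's strategy with reports removed has no sinks and no negative cycles. The automaton never rejects, and she wins the product. In the second case, a play consistent with Adam's strategy and having finitely many reports has negative mean payoff, so it is rejected, and he wins the product. Solving this parity game determines the case within the stated time. ∎

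## Conclusions

Up to any positive slack on the thresholds, every combination of parity and mean payoff objectives reduces to a scalar mean payoff condition inside phases and a parity condition across phases. The reduction applies to concurrent stochastic games because time grows geometrically with the number of phases, while the error in a phase decreases polynomially with time. The errors are therefore summable.

Our general algorithm relies on the first-order theory of the reals and is far from practical. The complexity of the approximation problem for stochastic games remains open. In particular, we do not know whether the running time of Theorem 5 can be achieved for concurrent games when an additive error on the probability is also allowed.
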